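# Limits of variable selection in quadratic classification rules with a sparse linear part

Claude

*Autonomous unpublished manuscript*

## Abstract

We study selection of the variables in the linear part of the Bayes rule for two normal populations with unequal covariance matrices. Gaynanova and Wang (2019) obtain consistent selection at signal strength $(s\log p/n)^{1/2}$, with no sparsity in the quadratic part, by assuming that both group-specific discriminant directions are sparse. We determine what is possible when only the linear part itself is sparse. If $\|\Sigma_1-\Sigma_2\|_2\le 2h$, $n\gtrsim s\log p$ and $p\ge n^{1+\gamma}$, the minimax signal threshold is of order $(\log p/n)^{1/2}+h^2$. Their signal level is therefore attainable if and only if $h\lesssim(s\log p/n)^{1/4}$, and best-subset linear discriminant analysis is rate optimal. When the second term dominates polynomially, we find its exact constant as $h\to0$, away from a sequence of critical exponents. Screening then becomes possible at exactly half of the selection threshold, and below that level no procedure can reduce the variables to a set of size $o(p)$.

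## 1 Introduction

We consider two normal populations $\mathcal N(\mu_g,\Sigma_g)$, $g=1,2$, on $\mathbb R^p$, and ask which variables enter the linear part of the Bayes classification rule. When $\Sigma_1=\Sigma_2$, this is the selection problem of sparse linear discriminant analysis, or LDA (Cai and Liu, 2011; Mai et al., 2012). For well-conditioned covariance matrices and bounded separation, the smallest recoverable coefficient is then of order $(\log p/n)^{1/2}$ (Kolar and Liu, 2015).

When $\Sigma_1\ne\Sigma_2$, the rule also has a quadratic part, and much of the theory requires that part to be sparse (Fan et al., 2015; Jiang et al., 2018; Cai and Zhang, 2021). Gaynanova and Wang (2019) avoid this requirement. With $\delta=\mu_1-\mu_2$, their discriminant analysis via projections, or DAP, estimates only $\Sigma_1^{-1}\delta$ and $\Sigma_2^{-1}\delta$. They show that projecting on these directions preserves the linear part of the Bayes rule. If the two directions together involve $s$ variables, they recover those variables at signal strength $(s\log p/n)^{1/2}$. They interpret the selected variables through the linear part, and suggest using the method for screening. Wang and Wang (2026) extend the approach to several groups under the same kind of sparsity.

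The linear part is the average of the two directions, and it can be sparse when both are dense. This raises the question of whether the guarantee of Gaynanova and Wang extends, by any method, to all models with a sparse linear part. There is some reason to expect so: in quadratic regression with a Gaussian design, main effects can be selected while interactions are ignored (Hao et al., 2018). The lower bounds of Cai and Zhang (2021) and Wang et al. (2021) concern misclassification error and do not answer this question.

We show that the extension fails, and we measure by how much. A covariance difference of size $h$ hides linear coefficients of size $h^2$ from every procedure. This happens even if the means are known, the linear part has at most two nonzero entries, and the covariance matrices are well conditioned. Matching upper bounds give the minimax rate for all $s\lesssim n/\log p$, and give sharp constants for selection and screening.

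The closest technical work concerns dense regression with unknown design covariance. Verzelen and Gassiat (2018) prove an impossibility result for estimating explained variance. Kong and Valiant (2018) show that $p^{1-\Theta(1/\log(1/\varepsilon))}$ observations are necessary and sufficient for a fixed accuracy $\varepsilon$, and we borrow their use of polynomial approximation with unbiased moment estimates. Lu (2026) finds the minimax rate for a linear functional when $p/n$ is bounded. The duality between moment matching and best approximation is also standard (Lepski et al., 1999; Cai and Low, 2011). Our target differs from those in the regression papers: it is exactly sparse, and it is easy to recover when the groups share an unknown covariance matrix. The construction must preserve this sparsity, track $h$, and hide one relevant variable among any $o(p)$ candidates.

Section 2 relates the linear part to LDA and defines two estimators. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

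**Notation:** We write $\|v\|_0$ for the number of nonzero entries of a vector, and $e_j$ for the $j$th coordinate vector. For a matrix, $\|M\|_2$, $\|M\|_F$ and $\|M\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms, $|M|$ is the determinant, and $\preceq$ is the semidefinite order. We let $a^\pm=\max(\pm a,0)$. Positive constants $c,C$ depend only on the number $\kappa$ introduced below, and may change from line to line.

## 2 The linear part of the quadratic rule

### 2.1 Review of the Bayes rule

We take equal prior probabilities and observe $n/2$ independent vectors from each group. Let $\mu=(\mu_1+\mu_2)/2$ and $\psi_g=\Sigma_g^{-1}\delta$. The Bayes rule compares
$$(x-\mu)^{\rm T}(\Sigma_2^{-1}-\Sigma_1^{-1})(x-\mu)+2(x-\mu)^{\rm T}\beta,\qquad \beta=(\psi_1+\psi_2)/2,$$
with a constant. By Propositions 3 and 4 of Gaynanova and Wang (2019), the population DAP rule has the same linear part $\beta$. Our target is $A=\{j:\beta_j\neq0\}$, which Jiang et al. (2018) call the set of main effects.

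### 2.2 Connection with linear discriminant analysis

Let $W=(\Sigma_1+\Sigma_2)/2$ and $D=(\Sigma_1-\Sigma_2)/2$.

**Proposition 1.** *With $H=W-DW^{-1}D$,*
$$\delta=H\beta,\qquad \psi_1=\beta-W^{-1}D\beta,\qquad \psi_2=\beta+W^{-1}D\beta .$$

Thus the theory for DAP requires sparsity of $W^{-1}D\beta$ in addition to sparsity of $\beta$. The proposition also shows that the LDA direction $W^{-1}\delta$ differs from $\beta$ only at second order in $D$.

To reduce the second-order term, we approximate $W^{-1}$ by a polynomial. Fix $\kappa\ge2$ and define
$$\rho=\frac{\kappa^{1/2}-1}{\kappa^{1/2}+1},\qquad \phi_0=1,\qquad \phi_k=(1-\kappa^{-1})\rho^{k-1}\quad(k\ge1).\tag{1}$$
We use a classical result of Chebyshev (Achieser, 1956, Chapter II). For $k\geq 1$, the best uniform approximation $Q_k$ to $1/x$ on $[1,\kappa]$ by a polynomial of degree at most $k-1$ has error $\phi_k/2$. This error is attained with alternating signs at $k+1$ points. Put
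$$H_0=W-h^2I/2,\qquad H_k=W-DQ_k(W)D\quad(k\ge1).$$

**Proposition 2.** *If $I\preceq W\preceq\kappa I$ and $\|D\|_2\le h$, then $\|H_k-H\|_2\le\phi_kh^2/2$ and $H_k\succeq(1-2h^2)I$ for all $k\ge0$.*

### 2.3 Sparse estimation

Let $d=\bar x_1-\bar x_2$, and let $S$ be the pooled sample covariance matrix. Our first estimator is best-subset LDA:
$$\underset{\|v\|_0\le s}{\text{minimize}}\ \{v^{\rm T}Sv/2-d^{\rm T}v+\lambda^2\|v\|_0\}.\tag{2}$$

The second estimator uses $H_k$. Split the data into $L$ batches, each with $\nu=\lfloor n/(4L)\rfloor$ disjoint pairs of observations from each group. Within a batch, the differences within pairs, divided by $2^{1/2}$, are independent vectors $x_a\sim\mathcal N(0,\Sigma_1)$ and $x_a'\sim\mathcal N(0,\Sigma_2)$, $a=1,\dots,\nu$. Set
$$W^{(a)}=(x_ax_a^{\rm T}+x_a'x_a'^{\rm T})/2,\qquad D^{(a)}=(x_ax_a^{\rm T}-x_a'x_a'^{\rm T})/2 .$$
A product $F_1\cdots F_\ell$ with $F_i\in\{W,D\}$ has the unbiased estimator
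$$\frac{(\nu-\ell)!}{\nu!}\sum_{a_1,\dots,a_\ell\ \text{distinct}}F_1^{(a_1)}\cdots F_\ell^{(a_\ell)}.\tag{3}$$

Applying (3) to each monomial gives one estimate of $H_k$ per batch. Take the entrywise median of these estimates. As in Datta and Zou (2017), project it in $\|\cdot\|_{\max}$ onto the symmetric matrices that are $\succeq(1-2h^2)I$, and call the result $\widehat H$. Finally, let
$$\widehat\beta=\underset{v\in\mathbb R^p}{\operatorname{argmin}}\ \{v^{\rm T}\widehat Hv/2-d^{\rm T}v+\lambda\|v\|_1\}.\tag{4}$$
For fixed $k$, this requires only sums of polynomial size and convex optimization.

## 3 Variable selection thresholds in high-dimensional settings

We work under the following assumptions, where $s\ge2$ and $0\le h\le1/2$.

**Assumption 1** (Normality). *The data consist of $n/2$ independent observations from each of $\mathcal N(\mu_1,\Sigma_1)$ and $\mathcal N(\mu_2,\Sigma_2)$.*

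**Assumption 2** (Covariance matrices). *$I\preceq W\preceq\kappa I$ and $\|D\|_2\le h$.*

**Assumption 3** (Sparse linear part). *$1\le{\rm card}(A)\le s$, $\|\beta\|_2\le1$ and $\min_{j\in A}|\beta_j|\ge b$.*

The *selection threshold* $b_{\rm sel}$ is the infimum of those $b$ for which some procedure has ${\rm pr}(\widehat A=A)\ge3/4$ under every model satisfying Assumptions 1–3. The *screening threshold* $b_{\rm scr}(m)$ is defined in the same way, with the requirements ${\rm card}(\widehat A)\le m$ and ${\rm pr}(A\subseteq\widehat A)\ge3/4$. Procedures may use $s,h,b,\kappa$ and unlimited computation.

**Theorem 1.** *Fix $\gamma>0$, and let $n\ge Cs\log p$ and $p\ge n^{1+\gamma}$. There is $c_\gamma>0$, depending only on $\gamma$ and $\kappa$, such that for all large $n$*
$$c_\gamma\{(\log p/n)^{1/2}+h^2\}\le b_{\rm sel}\le C\{(\log p/n)^{1/2}+h^2\}.$$
*The upper bound is attained by the support of the solution to (2), with $\lambda$ a suitable multiple of $(\log p/n)^{1/2}+h^2$.*

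For bounded separation, Theorem 2 of Gaynanova and Wang (2019) needs signal strength of order $(s\log p/n)^{1/2}$, whatever the value of $h$. By Theorem 1, this level remains attainable under sparsity of the linear part alone if and only if $h\lesssim(s\log p/n)^{1/4}$. For fixed $h>0$, even coefficients of a small constant size cannot be selected. Moreover, no use of the two separate sample covariance matrices improves on the rate of LDA.

Such use does improve the constant, which we identify next.

**Theorem 2.** *Let $p=n^{1+\gamma+o(1)}$, $h=n^{-a+o(1)}$ and $s=n^{o(1)}$, where $\gamma>0$ and $0\le a<1/4$ are fixed. Suppose that $k<(1-4a)/\gamma<k+1$ for an integer $k\ge0$. Let $m-s\to\infty$ and $m=o(p)$. Then both $b_{\rm sel}/(\phi_kh^2)$ and $2b_{\rm scr}(m)/(\phi_kh^2)$ lie between $1-2h^2-o(1)$ and $(1-2h^2)^{-1}+o(1)$. In particular, if $h\to0$,*
$$b_{\rm sel}\sim\phi_kh^2,\qquad b_{\rm scr}(m)\sim\phi_kh^2/2 .$$
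*The upper bounds are attained by thresholding (4) and by keeping its $m$ largest entries in absolute value, respectively.*

For example, take $\kappa=4$ and let $h\to0$ slowly. The selection threshold is asymptotic to $h^2$ for $\gamma>1$, to $3h^2/4$ for $1/2<\gamma<1$, and to $h^2/4$ for $1/3<\gamma<1/2$.

The screening threshold is the same for all $m$ in the stated range. Above it, slightly more than $s$ variables are enough. Below it, no list of $o(p)$ variables reliably contains $A$. This limits the screening use suggested for DAP, and it applies equally to every other method.

Finally, we allow $n$ to be close to $p$.

**Theorem 3.** *Fix $h\in(0,1/2]$.*

*(i) For every $\eta>0$ there is $c_\eta>0$ such that $b_{\rm sel}\ge n^{-\eta}$ whenever $n\le c_\eta p$ and $n$ is large.*

*(ii) If $p/n\to\infty$, $p=n^{1+o(1)}$ and $s=n^{o(1)}$, then $b_{\rm sel}=\rho^{\{1+o(1)\}\log n/\log(p/n)}$.*

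For a fixed covariance difference, any polynomial decay of the threshold thus requires a sample size proportional to $p$.

**Remark 1.** *The lower bounds involving $h$ use models with known means and ${\rm card}(A)\le2$. For this set $A$, the models also satisfy the irrepresentability and eigenvalue conditions of Gaynanova and Wang (2019, Assumptions 3 and 4). They do not satisfy the sparsity of $\psi_1$ and $\psi_2$, so there is no conflict with the theorems of that paper.*

## 4 Discussion

Sparsity of both discriminant directions is much stronger than sparsity of the linear part of the Bayes rule. It allows a sample size logarithmic in $p$, where the weaker assumption can require a sample size linear in $p$. Under the weaker assumption, the cost of unequal covariance matrices is quadratic in their difference.

Our results concern selection and screening with equal group sizes, and do not address misclassification error. Theorem 2 determines the constant exactly as $h\to0$, and within factors $(1-2h^2)^{\pm1}$ for fixed $h$. It leaves open the cases in which $(1-4a)/\gamma$ is an integer. Adaptation to unknown $h$ and the extension to several groups are also left for future work.

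# Appendix

## Appendix A Proofs of propositions

*Proof of Proposition 1.* We have $(\Sigma_1^{-1}+\Sigma_2^{-1})/2=\Sigma_2^{-1}W\Sigma_1^{-1}$. Its inverse is $\Sigma_1W^{-1}\Sigma_2=(W+D)W^{-1}(W-D)=H$. Hence $\delta=H\beta$ and $\psi_1=W^{-1}\Sigma_2\beta=\beta-W^{-1}D\beta$. Finally, $\psi_2=2\beta-\psi_1$. □

*Proof of Proposition 2.* Since $0\preceq DW^{-1}D\preceq h^2I$, we have $H\succeq(1-h^2)I$ and $\|H_0-H\|_2\le h^2/2$. For $k\ge1$, $\|H_k-H\|_2\le h^2\|W^{-1}-Q_k(W)\|_2\le\phi_kh^2/2$. The second claim follows from $\phi_k\le1$. □

## Appendix B Proofs of main theorems

We first prove two finite-sample bounds, and then deduce Theorems 1–3.

**Theorem 4** (Lower bound). *There is $C$ with the following property. Let $k\ge0$ and $m\ge1$ be integers such that*
$$\epsilon=C[\{n+(k+1)m\}/p]^{1/2}\le1/2,\qquad nh^4(Cn/p)^{k+1}\le1 .$$
*Then $\min\{b_{\rm sel},2b_{\rm scr}(m)\}\ge(1-\epsilon)^{k+1}(1-2h^2)\phi_kh^2$.*

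*Proof.* We may assume $h>0$. The first $N=2m+1$ variables are candidates for $A$, and the other $q=p-N$ are nuisance variables. The two groups will differ in the sign of the regression of the candidates on the nuisance variables.

**1. Construction.** Put $r=N(k+1)$ and $\epsilon_0=C_0\{(n+r)/q\}^{1/2}$, with $C_0$ from Lemma 1. Taking $C$ large ensures that $q\ge p/2$ and that $\epsilon_0$ is as small a multiple of $\epsilon$ as we need. Let $\kappa'=\kappa/(1+\epsilon_0)\ge3/2$, and define $\phi_k'$ by (1) with $\kappa'$ in place of $\kappa$. Set
$$\tau=(1-\epsilon_0)^{k+5}\phi_k'h^2 .$$
The logarithms of $\rho$ and $1-\kappa^{-1}$ are Lipschitz functions of $\kappa$ on $[3/2,\infty)$, so
$$(1-\epsilon)^{k+1}\phi_kh^2\le\tau\le h^2.\tag{B.1}$$

Take $t_0,\dots,t_k\in[0,\kappa'-1]$ from Lemma 2. Let $T$ be the $r\times r$ diagonal matrix with entry $t_i$ at index $(l,i)$, for $1\le l\le N$ and $0\le i\le k$. Draw $U\in\mathbb R^{q\times r}$, with columns $u_{li}$, from the density proportional to
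$$|I+UTU^{\rm T}|^{-n/2}\exp(-q\|U\|_F^2/2),\tag{B.2}$$
and put $\Gamma=(I+UTU^{\rm T})^{-1}$. Let $x_0\in[1-\epsilon_0,1]$ be the nonrandom number given by Lemma 1. Let $\alpha_i$ and $R$ be given by Lemma 2 for this $x_0$.

Consider a symmetric $N\times N$ matrix $M=O\,{\rm diag}(\theta)O^{\rm T}$, with $O$ orthogonal and $\theta\in[0,1]^N$. Let $B\in\mathbb R^{q\times N}$ have $l$th column
$$\sum_{i=0}^kv_{li}u_{li},\qquad v_{li}=\big[\tau\{(1-\theta_l)\alpha_i^++\theta_l\alpha_i^-\}\big]^{1/2}.$$
Thus $B=UV$, where the columns of $V$ have disjoint supports. Given $U$, generate an observation from group $g$ as
$$X=\mu_g+\begin{pmatrix}OB^{\rm T}z+w\\ (-1)^{g-1}\kappa^{1/2}z\end{pmatrix},\qquad z\sim\mathcal N(0,\Gamma),\quad w\sim\mathcal N(0,I+\tau M),\tag{B.3}$$
with $z$ and $w$ independent. Here $\mu_2=0$ and $\mu_1=(\delta_0^{\rm T},0)^{\rm T}$, for a fixed $\delta_0\in\mathbb R^N$ with $\|\delta_0\|_2\le1$. Let $P_M$ be the law of the whole sample after averaging over $U$.

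Put $\beta_0=(I+\tau M)^{-1}\delta_0$. Block inversion in (B.3) gives
$$\psi_g=\begin{pmatrix}\beta_0\\(-1)^g\kappa^{-1/2}BO^{\rm T}\beta_0\end{pmatrix},\qquad\beta=\begin{pmatrix}\beta_0\\0\end{pmatrix}.\tag{B.4}$$
In particular, $\beta$ does not depend on $U$, and $\|\beta\|_2\le1$.

**2. Show that Assumption 2 holds with probability at least $0.99$.** By Lemma 1, it suffices to consider the event that $E=U^{\rm T}U-I$ satisfies $\|E\|_2\le\epsilon_0$. From (B.3),
$$W=\begin{pmatrix}I+\tau M+OB^{\rm T}\Gamma BO^{\rm T}&0\\0&\kappa\Gamma\end{pmatrix},\qquad\|D\|_2^2=\kappa\|\Gamma B\|_2^2 .$$
Since $\|\Gamma^{-1}\|_2\le1+(\kappa'-1)(1+\epsilon_0)\le\kappa$, we have $I\preceq\kappa\Gamma\preceq\kappa I$. Next,
$$\Gamma U=U(I+TU^{\rm T}U)^{-1}=U\{I+(I+T)^{-1}TE\}^{-1}(I+T)^{-1}.$$
By Lemma 2 and the disjoint supports,
$$\|(I+T)^{-1}V\|_2^2=\max_l\sum_i\frac{v_{li}^2}{(1+t_i)^2}\le\frac{\tau}{x_0^{k+1}\kappa'\phi_k'} .$$
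Combining these displays gives
$$\|D\|_2^2\le\frac{\kappa(1+\epsilon_0)}{(1-\epsilon_0)^2}\,\frac{\tau}{x_0^{k+1}\kappa'\phi'_k}\le\frac{\tau}{(1-\epsilon_0)^{k+5}\phi_k'}=h^2 .$$
Moreover, $B^{\rm T}\Gamma B=\kappa(\Gamma B)^{\rm T}(\kappa\Gamma)^{-1}\Gamma B\preceq h^2I$. The upper block of $W$ therefore lies between $I$ and $(1+2h^2)I\preceq\kappa I$, and Assumption 2 holds.

The same bounds justify Remark 1. If $A\subseteq\{1,\dots,N\}$ has at most two elements, then $\Sigma_{gAA}\succeq I$, and each row of $\Sigma_{gA^cA}$ has norm at most $\max(h,2h^2)=h$. The quantity in the irrepresentability condition is then at most $2^{1/2}h<3/4$.

**3. Show that the laws $P_M$ are close.** Let $Z\in\mathbb R^{n\times q}$ have the vectors $z$ from both groups as its rows, and put $K=ZZ^{\rm T}/q$. The law of $Z$ does not depend on $M$. The determinant in (B.2) cancels the one in the normal likelihood, so $(U,Z)$ has density proportional to
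$$\exp\Big\{-\|Z\|_F^2/2-\sum_{l,i}u_{li}^{\rm T}(qI+t_iZ^{\rm T}Z)u_{li}/2\Big\}.\tag{B.5}$$
Given $Z$, the vectors $Zu_{li}$ are therefore independent with laws $\mathcal N\{0,K(I+t_iK)^{-1}\}$.

Let $\Xi\in\mathbb R^{n\times N}$ have the vectors $OB^{\rm T}z+w$ as its rows, and put $R_+(x)=\sum_i\alpha_i^+x/(1+t_ix)$. Given $Z$, the columns of $\Xi O$ are independent and centered normal. Since $v_{li}^2=\tau(\alpha_i^+-\theta_l\alpha_i)$, the $l$th column has covariance matrix
$$(1+\tau\theta_l)I+\sum_iv_{li}^2K(I+t_iK)^{-1}=I+\tau R_+(K)+\tau\theta_lR(K).$$
The left-hand side is $\succeq I$. Hence ${\rm vec}(\Xi)$ is conditionally normal with covariance matrix
$$\Omega_M=I_N\otimes\{I+\tau R_+(K)\}+\tau M\otimes R(K)\succeq I .$$

For centered normal laws with covariance matrices $\Omega,\Omega'\succeq I$, the two Kullback–Leibler divergences sum to
$${\rm tr}\{\Omega'^{-1}(\Omega-\Omega')\Omega^{-1}(\Omega-\Omega')\}/2\le\|\Omega-\Omega'\|_F^2/2 .$$
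By Pinsker's inequality, their total variation distance is at most $\|\Omega-\Omega'\|_F/2$.

For $x\ge0$ we have $|R(x)|\le(2|x-x_0|)^{k+1}$. By Lemma 1, $\|R(K)\|_F^2\le n(8C_0^2n/p)^{k+1}$ with probability at least $0.99$. The sample is a function of $(Z,\Xi)$ that does not depend on $M$. Consequently, for a common $\delta_0$ and $\|M-M'\|_F\le2$,
$${\rm TV}(P_M,P_{M'})\le0.01+\{nh^4(8C_0^2n/p)^{k+1}\}^{1/2}\le0.1,\tag{B.6}$$
provided that $C$ is large enough.

**4. Selection.** Let $M_\pm=\{I\pm(e_1e_2^{\rm T}+e_2e_1^{\rm T})\}/2$ and $\delta_0=(I+\tau M_+)e_1/(1+\tau)$. By (B.4), the linear parts under $M_+$ and $M_-$ are
$$\frac{e_1}{1+\tau}\qquad\text{and}\qquad\frac{(1+\tau+\tau^2/2)e_1+(\tau+\tau^2/2)e_2}{(1+\tau)^2}.$$
Both satisfy Assumption 3 with $b=(1-2h^2)\tau$. By part 2, a successful selector at this level would have $P_{M_+}(\widehat A=\{1\})\ge0.74$ and $P_{M_-}(\widehat A=\{1\})\le0.26$. This contradicts (B.6).

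**5. Screening.** Let $\delta_0=e_1$ and $M_j=(I+e_1e_j^{\rm T}+e_je_1^{\rm T})/2$ for $j=2,\dots,N$. Under $M_j$,
$$\beta=\{(1+\tau/2)e_1-(\tau/2)e_j\}/(1+\tau),$$
which satisfies Assumption 3 with $b=(1-2h^2)\tau/2$. Successful screening at this level would give $P_{M_j}(j\in\widehat A)\ge0.74$, and then $P_{I/2}(j\in\widehat A)\ge0.64$ by (B.6). Summing over the $2m$ values of $j$, the expected size of $\widehat A$ under $P_{I/2}$ is at least $1.28m$. This contradicts ${\rm card}(\widehat A)\le m$.

Parts 4 and 5 together with (B.1) prove the theorem. □

**Theorem 5** (Upper bound). *Let $8(k+1)L\le n\le p$. For a sufficiently large $C$, define*
$$\zeta=Cp^{3/L}\{(L/n)(CLp/n)^k\}^{1/2},\qquad\bar b=(\phi_kh^2+12s\zeta)/(1-2h^2).$$
*Under Assumptions 1–3, estimator (4) with $\lambda=3s^{1/2}\zeta$ satisfies $\|\widehat\beta-\beta\|_2\le\bar b/2$ with probability at least $1-2/p$. Moreover,*
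$$b_{\rm sel}\le\bar b,\qquad b_{\rm scr}(m)\le\{1+(m-s+1)^{-1}\}^{1/2}\,\bar b/2\quad(m\ge s).$$

*Proof.* We have $|Q_k|\le2$ on $[1,2]$. Expanding $Q_k$ in Chebyshev polynomials on that interval shows that the absolute values of its monomial coefficients sum to at most $C^k$. The monomials of $H_k$ have at most $k+1$ factors. By Lemma 3, each entry of a batch estimate therefore has variance at most $\sigma^2=C(L/n)(CLp/n)^k$.

Put $t=2p^{3/L}$. The median can err by more than $t\sigma$ only if at least $L/2$ batches do. By Chebyshev's inequality, this has probability at most $2^Lt^{-L}=p^{-3}$. Proposition 2 shows that $H_k$ is feasible in the projection, so $\|\widehat H-H_k\|_{\max}\le2\zeta$ with probability at least $1-1/p$. Since $Lp^{6/L}\ge6\log p$, normal tail bounds also give $\|d-\delta\|_\infty\le\zeta$ with probability at least $1-1/p$.

On these events, $\|\beta\|_1\le s^{1/2}$ implies
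$$d-\widehat H\beta=(H-H_k)\beta+e,\qquad\|e\|_\infty\le\zeta+2s^{1/2}\zeta\le\lambda .$$
Let $v=\widehat\beta-\beta$. The optimality conditions for (4) and Proposition 2 give
$$\begin{aligned}(1-2h^2)\|v\|_2^2\le v^{\rm T}\widehat Hv&\le v^{\rm T}(d-\widehat H\beta)+\lambda(\|\beta\|_1-\|\widehat\beta\|_1)\\&\le\phi_kh^2\|v\|_2/2+2\lambda\|v_A\|_1\le(\phi_kh^2/2+6s\zeta)\|v\|_2 .\end{aligned}$$
This proves the error bound. If $b>\bar b$, then $A=\{j:|\widehat\beta_j|>\bar b/2\}$.

For screening, keep the $m$ largest $|\widehat\beta_j|$, and put $m'=m-s+1$. Suppose that some $j\in A$ is omitted, and let $x=|\widehat\beta_j|$. At least $m'$ entries outside $A$ then have magnitude at least $x$, so
$$\|v\|_2^2\ge\{(b-x)^+\}^2+m'x^2\ge b^2m'/(m'+1).$$
This is impossible when $b>(1+1/m')^{1/2}\bar b/2$. □

*Proof of Theorem 1.* For the lower bound, apply Theorem 4 with $k=\lceil1/\gamma\rceil$ and $m=1$. It gives $b_{\rm sel}\ge\phi_kh^2/4$ for large $n$.

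The other term is the known bound for LDA, whose short proof we include. Take $\Sigma_1=\Sigma_2=I$, $\mu_2=0$ and $\mu_1=be_j$ for $j=1,\dots,p$, where $b^2=\log p/n$. The pairwise Kullback–Leibler divergences equal $(\log p)/2$. By Fano's inequality, the largest error probability is at least $1/2-\log2/\log p>1/4$.

For the upper bound, put $\Delta=(\log p/n)^{1/2}+h^2$. By (C.1) below and a union bound, with probability at least $1-1/p$ every principal submatrix of $S$ of size at most $2s$ has its eigenvalues in $[1/2,2\kappa]$.

Let $\tilde\beta_A=S_{AA}^{-1}d_A$, $\tilde\beta_{A^c}=0$ and $u=d-S\tilde\beta$, so that $u_A=0$. For $j\notin A$ and $J=A\cup\{j\}$, block inversion gives
$$u_j=(S_{jj}-S_{jA}S_{AA}^{-1}S_{Aj})\,e_j^{\rm T}S_{JJ}^{-1}d_J ,$$
and the first factor lies in $(0,2\kappa]$. Apply Lemma 4 to every $j$. With probability at least $1-2/p$, the eigenvalue bounds hold together with
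$$\|u\|_\infty\le C_1\Delta,\qquad\min_{j\in A}|\tilde\beta_j|\ge b-C_1\Delta .$$

Take $\lambda=2C_1\Delta$ and $b>5C_1\Delta$. For any feasible $v$ with support $J\neq A$, the objective (2) at $v$ exceeds its value at $\tilde\beta$ by at least
$$\|v-\tilde\beta\|_2^2/4-u^{\rm T}v+\lambda^2\{{\rm card}(J)-{\rm card}(A)\}\ge\sum_{j\in A\setminus J}(\tilde\beta_j^2/4-\lambda^2)+\sum_{j\in J\setminus A}(\lambda^2-u_j^2)>0 .$$
Every minimizer therefore has support $A$. □

*Proof of Theorem 2.* In Theorem 4, $\epsilon\to0$ and $nh^4(Cn/p)^{k+1}=n^{1-4a-(k+1)\gamma+o(1)}\to0$. In Theorem 5 with $L=\lceil\log p\rceil$, we have $s\zeta/h^2=n^{(k\gamma-1+4a)/2+o(1)}\to0$. The two theorems give the stated bounds. □

*Proof of Theorem 3.* (i) Take $m=1$ and $k=\lceil\eta\log n/\{2\log(2/\rho)\}\rceil$. Both conditions of Theorem 4 hold if $c_\eta$ is small and $n$ is large. Then $b_{\rm sel}\ge ch^2(\rho/2)^k\ge ch^2n^{-\eta/2}$, which exceeds $n^{-\eta}$ for large $n$.

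(ii) Put $k_*=\log n/\log(p/n)$, so that $k_*\to\infty$ and $k_*=o(\log n)$. Apply Theorem 4 with $m=1$ and $k=\lceil\log n/\log\{p/(Cn)\}\rceil\sim k_*$. Since $\epsilon\to0$, this gives the lower bound.

For the upper bound, fix $\eta\in(0,1)$ and apply Theorem 5 with $k=\lfloor(1-\eta)k_*\rfloor$ and $L=\lceil\log(p/n)\rceil$. Then $s\zeta=n^{-\eta/2+o(1)}$, whereas $\phi_k=n^{-o(1)}$. Hence $b_{\rm sel}\le C\rho^k$ for large $n$. Since $\eta$ is arbitrary, the result follows. □

## Appendix C Supporting lemmas

If $G$ is an $f\times j$ matrix of independent standard normal variables with $f\ge j$, then with probability at least $1-2e^{-x^2/2}$ all its singular values lie in
$$[f^{1/2}-j^{1/2}-x,\ f^{1/2}+j^{1/2}+x]\tag{C.1}$$
(Davidson and Szarek, 2001).

**Lemma 1.** *Let $n+r\le q$, and let $T$ be diagonal with entries in $[0,\kappa]$. Draw $U$ from (B.2). Given $U$, let $Z$ have $n$ independent $\mathcal N(0,\Gamma)$ rows, where $\Gamma=(I+UTU^{\rm T})^{-1}$. There are $C_0\ge1$, depending only on $\kappa$, and a nonrandom $x_0\in[1-r/q,1]$ such that with probability at least $0.99$*
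$$\|ZZ^{\rm T}/q-x_0I\|_2\le C_0(n/q)^{1/2},\qquad\|U^{\rm T}U-I\|_2\le C_0\{(n+r)/q\}^{1/2}.$$

*Proof.* Let $\mathbb E_0$ denote expectation when $U$ has independent $\mathcal N(0,1/q)$ entries, and put $x_0=\mathbb E_0({\rm tr}\,\Gamma)/q$. By Jensen's inequality and $\log|I+UTU^{\rm T}|\le{\rm tr}(UTU^{\rm T})$,
$$\mathbb E_0|I+UTU^{\rm T}|^{-n/2}\ge e^{-\kappa nr/2}.$$
The density of (B.2) relative to this normal law is thus at most $e^{\kappa nr/2}$.

If $\sigma_1,\dots,\sigma_r$ are the singular values of $UT^{1/2}$, then ${\rm tr}\,\Gamma=q-r+\sum_a(1+\sigma_a^2)^{-1}$. Hence $x_0\in[1-r/q,1]$. By Mirsky's inequality, ${\rm tr}\,\Gamma$ is $(\kappa r)^{1/2}$-Lipschitz in $U$ for the Frobenius norm. Gaussian concentration and the density bound give
$${\rm pr}\{|{\rm tr}\,\Gamma-qx_0|>C(nq)^{1/2}\}\le2\exp\{\kappa nr/2-C^2nq^2/(2\kappa r)\}\le0.001$$
for large $C$, because $r\le q$.

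Given $U$ and a unit vector $v$, we have $Z^{\rm T}v\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq I$. By Laurent and Massart (2000, Lemma 1), $|\,\|Z^{\rm T}v\|_2^2-{\rm tr}\,\Gamma|\le2(qx)^{1/2}+2x$ with probability at least $1-2e^{-x}$. Take $x=10n$ and a $1/4$-net of the unit sphere with at most $9^n$ points. This yields $\|ZZ^{\rm T}-({\rm tr}\,\Gamma)I\|_2\le C(nq)^{1/2}$ with probability at least $0.999$, and the first bound follows.

For the second bound, condition on $Z$ and use (B.5). In an eigenbasis of $Z^{\rm T}Z$, the entries of $U$ are independent and centered normal. The $q-n$ rows belonging to the kernel of $Z$ form a matrix $U_0$ whose entries have variance $1/q$. The other $n$ rows form a matrix $U_1$ whose entries have variance at most $1/q$. By (C.1) and a net argument, each of
$$\|U_0^{\rm T}U_0-I\|_2\le C\{(r/q)^{1/2}+n/q\},\qquad\|U_1\|_2^2\le C(n+r)/q$$
holds with probability at least $0.999$. Since $U^{\rm T}U=U_0^{\rm T}U_0+U_1^{\rm T}U_1$, the result follows. □

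**Lemma 2.** *Let $\kappa'>1$ and $k\ge0$, and define $\phi_k'$ by (1) with $\kappa'$ in place of $\kappa$. There are $t_0,\dots,t_k\in[0,\kappa'-1]$ such that, for every $x_0\in(0,1]$, there are real $\alpha_0,\dots,\alpha_k$ with*
$$R(x):=\frac{(1-x/x_0)^{k+1}}{\prod_{i}(1+t_ix)}=1-\sum_{i}\frac{\alpha_ix}{1+t_ix},\qquad\sum_{i}\frac{\alpha_i^\pm}{(1+t_i)^2}\le\frac1{x_0^{k+1}\kappa'\phi_k'} .$$

*Proof.* For $k=0$, put $\xi_0=1$. For $k\ge1$, let $Q$ be the best approximation to $1/x$ on $[1,\kappa']$ of degree at most $k-1$, and let $\xi_0<\dots<\xi_k$ be its alternation points. Set $y_i=\kappa'/\xi_i$ and $t_i=y_i-1$. Partial fractions in the variable $1/x$ give the identity for $R$, with
$$\alpha_i=\frac{(t_i+1/x_0)^{k+1}}{\prod_{j\ne i}(y_i-y_j)} .$$
Thus $\alpha_i/y_i^2$ is the product of a factor in $[1,x_0^{-k-1}]$ and
$$\omega_i=\frac{y_i^{k-1}}{\prod_{j\ne i}(y_i-y_j)}.$$
It remains to show that $\sum_i\omega_i^\pm\le1/(\kappa'\phi_k')$. For $k=0$ this holds because $\omega_0=1/\kappa'$.

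Let $k\ge1$. The divided difference $\sum_iy_i^a/\prod_{j\ne i}(y_i-y_j)$ equals zero for integers $0\le a<k$, and equals one for $a=k$. Hence $\sum_i\omega_i\xi_i^a=0$ for $0\le a<k$, and $\sum_i\omega_i/\xi_i=1/\kappa'$. The signs of $\omega_i$ alternate, and so do those of $1/\xi_i-Q(\xi_i)$. Therefore
$$1/\kappa'=\sum_i\omega_i\{1/\xi_i-Q(\xi_i)\}=(\phi_k'/2)\sum_i|\omega_i| .$$
Since $\sum_i\omega_i=0$, the positive and negative parts each sum to $1/(\kappa'\phi_k')$. □

**Lemma 3.** *Under Assumptions 1 and 2, if $2\ell\le\nu\le p$, each entry of (3) has variance at most $C^\ell p^{\ell-1}/\nu^\ell$.*

*Proof.* Write $F_i^{(a)}=F_i+E_i^{(a)}$ and expand the product. The error in one entry is a sum, over nonempty $J=\{i_1<\dots<i_j\}\subseteq\{1,\dots,\ell\}$, of the terms $\{(\nu-j)!/\nu!\}Y_J$, where
$$Y_J=\sum_{a_1,\dots,a_j\ \text{distinct}}v^{\rm T}B_0E_{i_1}^{(a_1)}B_1\cdots E_{i_j}^{(a_j)}B_jv' .$$
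Here $v,v'$ are coordinate vectors, and the $B_i$ are nonrandom with $\prod_i\|B_i\|_2\le\kappa^\ell$.

By multilinearity, $\mathbb EY_J^2$ depends only on the second moments of the centered matrices. We may therefore replace $x_ax_a^{\rm T}-\Sigma_1$ by $2^{-1/2}\Sigma_1^{1/2}(G_a+G_a^{\rm T})\Sigma_1^{1/2}$, which has the same covariance when $G_a$ is a standard normal matrix. We do the same for the second group, independently.

After this replacement, let $\tilde Y_J$ be the sum over all index tuples, distinct or not. A term with a repeated index is orthogonal to every term of $Y_J$, because some index occurs exactly once in their product. Thus $\mathbb EY_J^2={\rm cov}(Y_J,\tilde Y_J)$, and so $\mathbb EY_J^2\le{\rm var}(\tilde Y_J)$.

The unrestricted sum factors into $j$ matrices. Each is $\nu^{1/2}$ times a linear function of the same two standard normal $p\times p$ matrices $G,G'$. The gradient of $\tilde Y_J$ in $(G,G')$ has norm at most $C^\ell\nu^{j/2}(\|G\|_2+\|G'\|_2)^{j-1}$. The Gaussian Poincaré inequality and (C.1) give ${\rm var}(\tilde Y_J)\le C^\ell\nu^jp^{j-1}$.

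Since $(\nu-j)!/\nu!\le(2/\nu)^j$ and $\nu\le p$, each of the fewer than $2^\ell$ terms has second moment at most $C^\ell p^{\ell-1}/\nu^\ell$. The triangle inequality completes the proof. □

**Lemma 4.** *Let Assumptions 1–3 hold, and let $n\ge Cs\log p$. Fix $j$, and put $J=A\cup\{j\}$ and $c_J=(n-2)/\{n-3-{\rm card}(J)\}\ge1$. With probability at least $1-p^{-2}$,*
$$|e_j^{\rm T}S_{JJ}^{-1}d_J-c_J\beta_j|\le C\{(\log p/n)^{1/2}+h^2\}.$$

*Proof.* Put $f=n/2-1$. Let $G_1,G_2$ be standard normal $f\times{\rm card}(J)$ matrices and let $g_0$ be a standard normal vector, all independent. For $|t|\le1$ define $B_t=(W_{JJ}+tD_{JJ})^{1/2}$, $K_g=G_g^{\rm T}G_g/f$, and
$$S_t=(B_tK_1B_t+B_{-t}K_2B_{-t})/2,\qquad F(t)=e_j^{\rm T}S_t^{-1}(\delta_J+2n^{-1/2}B_0g_0).$$
Then $F(1)$ has the law of $e_j^{\rm T}S_{JJ}^{-1}d_J$. Exchanging $G_1$ and $G_2$ shows that $F(-1)$ has the same law.

Let $\Lambda=1+n^{-1/2}\|g_0\|_2+\sum_g(\|K_g\|_2+\|K_g^{-1}\|_2)$. When ${\rm card}(J)\le f/2$, the smallest singular value of $G_g$ is below $xf^{1/2}$ with probability at most $(Cx)^{f-{\rm card}(J)+1}$ (Chen and Dongarra, 2005). Together with (C.1), this gives $\mathbb E\Lambda^\ell\le C^\ell$ for $1\le\ell\le cn$.

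We first bound the bias. Differentiating $B_t^2=W_{JJ}+tD_{JJ}$ twice, with $B_t\succeq2^{-1/2}I$, shows that $\|B_t'\|_2\le Ch$ and $\|B_t''\|_2\le Ch^2$. Since $\|\delta\|_2\le\kappa$, it follows that $|F''(t)|\le Ch^2\Lambda^6$. By the symmetry above,
$$|\mathbb EF(1)-\mathbb EF(0)|=|\mathbb E\{F(1)+F(-1)-2F(0)\}|/2\le Ch^2 .$$
The matrix $(n-2)S_0$ is Wishart with $n-2$ degrees of freedom, so $\mathbb EF(0)=c_Je_j^{\rm T}W_{JJ}^{-1}\delta_J$. By Proposition 1,
$$W_{JJ}^{-1}\delta_J=\beta_J-W_{JJ}^{-1}(DW^{-1}D\beta)_J,$$
and the last term has norm at most $h^2$. Thus $|\mathbb EF(1)-c_J\beta_j|\le Ch^2$.

We now bound the fluctuation. As a function of $(G_1,G_2,g_0)$, $F(1)$ is smooth outside an algebraic set of codimension at least two, and its gradient has norm at most $Cn^{-1/2}\Lambda^4$. For $\ell\geq2$, the Gaussian moment inequality of Pisier (1986) states that
$$\mathbb E|F(1)-\mathbb EF(1)|^\ell\le(C\ell)^{\ell/2}\,\mathbb E\|\nabla F(1)\|_2^\ell .$$
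For $\ell=\lceil2\log p\rceil$, the right-hand side is at most $(C\ell/n)^{\ell/2}$. Markov's inequality gives $|F(1)-\mathbb EF(1)|\le C(\log p/n)^{1/2}$ with probability at least $1-p^{-2}$. □
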